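\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\pa{{\rm pa}}
\def\Ex{\mathbb{E}}
\def\Ind{\mathbb{I}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Structure learning for CTBNs from one undated snapshot per trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous time Bayesian networks (CTBNs) are usually learned from trajectories. In many applications each trajectory is seen only once, at an unrecorded time, so no transition is ever observed. We prove that such data still determine the network, directions included, when the unrecorded time is exponential. For every directed graph on $d$ nodes with in-degrees at most $d/3-O(\log d)$, every given initial distribution and almost all intensities, no other network within this degree bound has the same snapshot law. Cycles, jumps in both directions and non-additive effects are allowed, and the degree bound is optimal up to the factor three. It follows that the thresholded Lasso is consistent for noisy snapshots. For bounded in-degree, a linear program of polynomial size can replace the nonconvex likelihood. For log-linear intensities and a known initial state we remove the degree bound. Generic local identifiability then holds exactly for $d\ge7$. For mutual hazard networks it holds exactly for $d\ge5$, and these are generically globally identifiable for $d\ge6$.
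\end{abstract}

\section{Introduction}

A continuous time Bayesian network \citep{Nod02} is a multivariate Markov jump process in which the jump intensity of each coordinate depends on its parents in a directed graph. \citet{Shpak} parametrize the intensities log-linearly and prove that a thresholded Lasso recovers the graph from a fully observed trajectory. Guarantees for fully observed Glauber dynamics are given by \citet{BGS} and \citet{GMM}. \citet{Shpak} end by asking whether their approach extends to partial and noisy observations, for which the likelihood is nonconvex and hard to evaluate. Algorithms for incomplete data have been developed \citep{Nod05,Studer,Linzner}, but their structure recovery is assessed empirically.

We study this question for the most incomplete kind of temporal data. Each of $n$ independent trajectories is observed once, and the time of observation is not recorded. This is typical when measurement destroys the system, or when a patient is seen only at diagnosis. The obstacle then comes before any optimization, because it is not known whether the law of the data determines the network.

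The problem has been studied for log-linear networks whose nodes never return from $1$ to $0$. These are the mutual hazard networks of \citet{Schill20}, which are fitted to tumour genotypes by $l_1$-penalized likelihood with an exponential observation time; see the survey of \citet{DJ}. The closest result to ours is due to \citet{Gotovos}. They exhibit a two-node network that is not identifiable, and show that additional independent nodes reveal the observation time as their number tends to infinity. Models with jumps in both directions are also fitted to such data \citep{JD}. We know of no published theorem that identifies these networks at a finite number of nodes.

We prove three results. The first covers binary CTBNs with arbitrary conditional intensity matrices, in which every node may depend on almost a third of the others. Almost every such network is determined by its snapshot law, and no independent nodes are required. The second result gives a convex estimator of polynomial size for bounded in-degree. The third concerns the log-linear model on the full graph and finds the exact number of nodes at which local identifiability begins.

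Our starting point is that the snapshot law satisfies equations which are linear in the intensities. Estimating equations of this kind go back to \citet{HS} and \citet{Baddeley}. Inference from stationary laws is studied by \citet{Dettmer} for spin systems and by \citet{Dettling} for linear diffusions. As usual for generic identifiability \citep{Allman}, it suffices to show that a matrix has full rank at one parameter value. The difficulty is to do this for a matrix of exponential size, at a value that serves all graphs at once.

Section~\ref{sec:ctbn} defines the model. Section~\ref{sec:structure} describes the method and states the results. Section~\ref{sec:examples} shows which assumptions cannot be dropped, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendix.

\section{Continuous time Bayesian networks}\label{sec:ctbn}

Let $G$ be a directed graph on $\V=\{1,\dots,d\}$, possibly with cycles, and let $\pa(w)$ be the set of parents of $w$. A state is a vector $x\in\{0,1\}^\V$, which we also identify with the set of its ones. Node $w$ jumps from $0$ to $1$ with intensity $q_w^+(x)$ and from $1$ to $0$ with intensity $q_w^-(x)$. Both depend only on $x_{\pa(w)}$.

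For any real functions $r=(r_w^+,r_w^-)_{w\in\V}$ such that $r_w^\pm$ does not depend on $x_w$, put
\[
Q_rf(x)=\sum_{w\in\V}\big[(1-x_w)r_w^+(x)+x_wr_w^-(x)\big]\big[f(x^{(w)})-f(x)\big],
\]
where $x^{(w)}$ is $x$ with the coordinate $w$ flipped. The CTBN is the Markov process $X(t)$ with generator $Q=Q_q$ and initial distribution $\nu$. We consider three classes of intensities on $G$.
\begin{itemize}
\item \emph{Unrestricted}: $q_w^\pm$ are arbitrary positive functions of $x_{\pa(w)}$.
\item \emph{Log-linear}: $\log q_w^\pm(x)=\beta_w^\pm+\sum_{u\in\pa(w)}\beta_w^\pm(u)x_u$. This is the model of \citet{Shpak}, with intercepts.
\item \emph{Progressive}: $q_w^+$ is log-linear and $q_w^-=0$. This is the mutual hazard network.
\end{itemize}
The last two classes have $2d^2$ and $d^2$ parameters on the full graph. A parameter on a smaller graph is regarded as a parameter of the full model with some zero coordinates.

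\section{Structure learning from snapshots}\label{sec:structure}

A \emph{snapshot} is $X(\tau)$, where $\tau$ is unobserved, independent of the process and exponentially distributed. We take its mean as the unit of time. The data are $n$ independent snapshots, in which every coordinate is flipped independently with a known probability $\alpha\in[0,1/2)$. This noise is an invertible linear map on distributions, so it does not affect identifiability.

The law of $X(\tau)$ is the row vector $p=\int_0^\infty e^{-t}\nu e^{tQ}dt$. Hence
\begin{equation}\label{eq:res}
p\,(I-Q)=\nu .
\end{equation}
For given $p$ and $\nu$, this is a linear system for the intensities.

\begin{example}
Let $\nu=\delta_0$ and apply \eqref{eq:res} to the function $x_w$. With $X=X(\tau)$ we get
\[
\Ex X_w=\Ex\big[(1-X_w)q_w^+(X)\big]-\Ex\big[X_wq_w^-(X)\big].
\]
This is one equation for the $2^{|\pa(w)|+1}$ unknown intensities of $w$. Any other equation for them also involves the unknown intensities of other nodes. So, unlike for complete data, the problem does not split over the nodes.
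\end{example}

\subsection{Notations}

For $A\subseteq\V$ let $f_A(x)=\prod_{u\in A}(1-x_u)$ and $x^A=\prod_{u\in A}x_u$. For a vector $\theta$ let $\theta(A)=\sum_{u\in A}\theta_u$. We write $A-w$ and $A+w$ for removing and adding an element, and $p(f)=\sum_xp(x)f(x)$. The functions $f_A$ form a basis, and
\begin{equation}\label{eq:QfA}
Q_rf_A=\sum_{w\in A}\big[r_w^-\,x_wf_{A-w}-r_w^+f_A\big].
\end{equation}
The words ``almost all'' refer to Lebesgue measure on the parameter space \emph{of the given graph}. Sparse networks are therefore not discarded as a null set.

If the in-degrees are at most $k$, then $q_w^\pm$ is a combination of the monomials $x^C$ with $C\subseteq\V-w$ and $|C|\le k$. We also write $q$ for the vector of all these coefficients. Let $N_k=(k+3)2^k-1$. For $\nu=\delta_0$, applying \eqref{eq:res} to the functions $f_A$ with $1\le|A|\le N_k$ gives a system $\Gamma q=\gamma$, where
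\[
(\Gamma r)_A=p(Q_rf_A),\qquad \gamma_A=p(f_A)-1 .
\]
Let $K$ be the total number of entries of $\Gamma$ and $\gamma$, which is polynomial in $d$ for fixed $k$. Put $\sigma=\min_{r\ne0}|\Gamma r|_\infty/|r|_1$.

Every entry is the expectation of a multilinear polynomial. To estimate it, we substitute $(Y_u-\alpha)/(1-2\alpha)$ for $x_u$, where $Y$ is a noisy snapshot, and average over the sample. This gives $\hat\Gamma$, $\hat\gamma$ and the linear program
\begin{equation}\label{eq:lp}
\hat q\in\argmin_r|\hat\Gamma r-\hat\gamma|_\infty .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:dk}
3k+6\log_2d+13\le d .
\end{equation}
Let $G$ be any graph with in-degrees at most $k$ and let $\nu$ be any distribution. The following holds for almost all unrestricted intensities on $G$, and for almost all log-linear ones.

Let $Q'$ generate a CTBN on any graph with in-degrees at most $k$, and let $\nu'$ be a distribution that differs from $\nu$ on at most $d\,2^{k+1}$ states. If $(Q',\nu')$ and $(Q,\nu)$ have the same snapshot law, then $Q'=Q$ and $\nu'=\nu$.
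\end{theorem}

No genericity is assumed for the competitor $Q'$. The initial distribution may be arbitrary and known. It may also be unknown with at most $d\,2^k$ atoms, in which case it is identified too. Condition \eqref{eq:dk} has the right order. Indeed, if every node has $k\ge d-\log_2d-1$ parents, then there are at least $2^d$ unrestricted intensities and only $2^d-1$ free probabilities.

The theorem applies to the estimator suggested by \citet{Shpak} for partial data. Let $\ell_n$ be the negative log-likelihood of the noisy snapshots divided by $n$, with $\nu$ known. Let $\hat\beta$ minimize $\ell_n(\cdot)+\lambda_n|\cdot|_1$, up to an error $\lambda_n$, over the log-linear parameters with in-degrees at most $k$.

\begin{corollary}\label{cor:lasso}
Fix $d,k,G,\nu$ as in Theorem~\ref{thm:main} and let $\lambda_n\downarrow0$. For almost all $\beta$ on $G$ we have $\hat\beta\to\beta$ almost surely. Thresholding $\hat\beta$ at any fixed positive level below the smallest nonzero $|\beta_w^\pm(u)|$ therefore recovers $G$ for all large $n$.
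\end{corollary}

This minimization is not convex. The next theorem gives a convex alternative, which also needs fewer nodes when $k$ is small.

\begin{theorem}\label{thm:lp}
Let $\nu=\delta_0$ and $d\ge(k+3)2^k+k$. For every graph with in-degrees at most $k$ and almost all unrestricted, or almost all log-linear, intensities we have $\sigma>0$. If moreover $\varepsilon\in(0,1)$ and
\[
\eta:=(1-2\alpha)^{-N_k-k}\sqrt{2\log(2K/\varepsilon)/n}\;\le\;\sigma/2,
\]
then with probability at least $1-\varepsilon$
\[
|\hat q-q|_1\le R:=4\eta(1+|q|_1)/\sigma .
\]
\end{theorem}

If all nonzero coefficients of $q$ exceed $2R$ in absolute value, then keeping the coefficients of $\hat q$ that exceed $R$ gives the support of $q$, and hence the graph. The condition on $d$ reads $d\ge9$ for $k=1$ and $d\ge22$ for $k=2$. The number $\sigma$ has the role that the cone invertibility factor has for complete data. We prove that it is positive, but we give no lower bound in terms of $d$.

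In the log-linear model the degree bound can be removed. Call $\beta$ \emph{locally identifiable} if the map $\beta\mapsto p$ of the full model has an injective derivative at $\beta$. Equivalently, the Fisher information of the full model is nonsingular.

\begin{theorem}\label{thm:full}
Let $\nu=\delta_0$ and $d\ge2$. Put $d_0=7$ for the log-linear class and $d_0=5$ for the progressive class.
\begin{itemize}
\item[(a)] If $d\ge d_0$, then for every graph $G$ almost all $\beta$ on $G$ are locally identifiable. If $d<d_0$, then almost every $\beta$ on the full graph lies on a curve along which $p$ is constant.
\item[(b)] Consider the progressive class with $d\ge6$. Let $G$ be the full graph, or any graph in which no node is a parent of all the others. For almost all $\beta$ on $G$, no other progressive network with at most as many edges as $G$ has the same snapshot law.
\end{itemize}
In particular, almost every mutual hazard network on $d\ge6$ nodes is the only one with its snapshot law.
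\end{theorem}

The proofs test the rank of \eqref{eq:res} at networks without edges, which lie in the closure of every model. For Theorem~\ref{thm:main} we treat the speed of the network as a variable. A linear dependence would have coefficients that are polynomials of degree about $4^k$ in this variable, while the poles of the resolvent force a degree of about $2^{d-k}$ (Lemmas~\ref{lem:sums} and~\ref{lem:residue}). For the other two theorems we let the network become slow (Lemmas~\ref{lem:slow} and~\ref{lem:cases}). Part (b) also uses the fact that, in a progressive network, the probabilities of states with $x_u=0$ do not depend on the effects of $u$.

\section{Examples}\label{sec:examples}

\begin{example}[``Almost all'' is necessary]
Take the cycle $1\to2\to3\to1$ with the same conditional intensity matrices at all three nodes. Add any number of isolated nodes and let $\nu=\delta_0$. At every time the law of $(X_1,X_2,X_3)$ is invariant under rotation, so it depends only on the number of ones. The reversed cycle therefore has the same snapshot law.
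\end{example}

\begin{example}[The initial distribution cannot be entirely unknown]
Suppose that $\nu$ is positive on all states. For every generator $Q'$ close to $Q$, the vector $\nu'=p(I-Q')$ is a probability distribution, and $(Q',\nu')$ has the snapshot law $p$.
\end{example}

\begin{example}[The law of $\tau$ cannot be entirely unknown]
Suppose that the vectors $\nu e^{tQ}$, $t\ge0$, span $\mathbb R^{2^d}$. This holds for almost all intensities, by Lemma~\ref{lem:generic} and \eqref{eq:indep} below. For $Q'$ close to $Q$ let $P_t=\nu e^{tQ'}$, and let $p'$ be the snapshot law of $(Q',\nu)$. The matrix $H=\int_0^\infty P_t^\top P_t\,e^{-t}dt$ has a bounded inverse, so $g(t)=(p-p')H^{-1}P_t^\top$ is uniformly small. Then $(1+g(t))e^{-t}$ is a probability density. Observing $Q'$ at a time with this density gives the law $p$.
\end{example}

\section{Discussion}\label{sec:discussion}

One undated snapshot per trajectory determines a generic CTBN, even a fairly dense one. This answers the question of \citet{Shpak} for snapshot data, in the sense of identifiability and of consistency for fixed $d$.

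Several questions remain. The largest ratio $k/d$ for which Theorem~\ref{thm:main} holds lies between $1/3$ and $1$. On the full graph we prove only local identifiability for the progressive class with $d=5$ and for the log-linear class with $d\ge7$. A lower bound on $\sigma$ would turn Theorem~\ref{thm:lp} into an explicit bound on the sample size. Finally, our proofs use the exponential law of $\tau$ through \eqref{eq:res}, and other known laws would need a different argument.

\begin{thebibliography}{99}\small
\bibitem[Allman et al.(2009)]{Allman} E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem[Baddeley(2000)]{Baddeley} A. Baddeley. Time-invariance estimating equations. \emph{Bernoulli} 6, 2000.
\bibitem[Bochnak et al.(1998)]{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
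\bibitem[Bresler et al.(2018)]{BGS} G. Bresler, D. Gamarnik and D. Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[Dettling et al.(2023)]{Dettling} P. Dettling, R. Homs, C. Am\'endola, M. Drton and N. R. Hansen. Identifiability in continuous Lyapunov models. \emph{SIAM J. Matrix Anal. Appl.} 44, 2023.
\bibitem[Dettmer et al.(2016)]{Dettmer} S. Dettmer, H. C. Nguyen and J. Berg. Network inference in the nonequilibrium steady state. \emph{Phys. Rev. E} 94, 2016.
\bibitem[Diaz-Uriarte and Johnston(2024)]{DJ} R. Diaz-Uriarte and I. Johnston. A picture guide to cancer progression and monotonic accumulation models. arXiv:2312.06824, 2024.
\bibitem[Gaitonde et al.(2025)]{GMM} J. Gaitonde, A. Moitra and E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.
\bibitem[Gotovos et al.(2021)]{Gotovos} A. Gotovos, R. Burkholz, J. Quackenbush and S. Jegelka. Scaling up continuous-time Markov chains helps resolve underspecification. \emph{NeurIPS}, 2021.
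\bibitem[Gottlieb(1966)]{Gottlieb} D. Gottlieb. A certain class of incidence matrices. \emph{Proc. Amer. Math. Soc.} 17, 1966.
\bibitem[Hansen and Scheinkman(1995)]{HS} L. P. Hansen and J. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 1995.
\bibitem[Johnston and Diaz-Uriarte(2025)]{JD} I. Johnston and R. Diaz-Uriarte. A hypercubic Mk model framework for capturing reversibility in disease, cancer, and evolutionary accumulation modelling. \emph{Bioinformatics} 41, 2025.
\bibitem[Linzner et al.(2019)]{Linzner} D. Linzner, M. Schmidt and H. Koeppl. Scalable structure learning of continuous-time Bayesian networks from incomplete data. \emph{NeurIPS}, 2019.
\bibitem[Nodelman et al.(2002)]{Nod02} U. Nodelman, C. Shelton and D. Koller. Continuous time Bayesian networks. \emph{UAI}, 2002.
\bibitem[Nodelman et al.(2005)]{Nod05} U. Nodelman, C. Shelton and D. Koller. Expectation maximization and complex duration distributions for continuous time Bayesian networks. \emph{UAI}, 2005.
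\bibitem[Schill et al.(2020)]{Schill20} R. Schill, S. Solbrig, T. Wettig and R. Spang. Modelling cancer progression using mutual hazard networks. \emph{Bioinformatics} 36, 2020.
\bibitem[Schill et al.(2024)]{Schill24} R. Schill et al. Overcoming observation bias for cancer progression modeling. \emph{RECOMB}, 2024.
\bibitem[Shpak et al.(2020)]{Shpak} M. Shpak, B. Miasojedow and W. Rejchel. Structure learning for CTBN's via penalized maximum likelihood methods. arXiv preprint, 2020.
\bibitem[Studer et al.(2016)]{Studer} L. Studer et al. Marginalized continuous time Bayesian networks for network reconstruction from incomplete observations. \emph{AAAI}, 2016.
\end{thebibliography}

\appendix

\section{Auxiliary results}

For $\theta\in(0,\infty)^d$ let $\mathcal I(\theta)$ be the network with $q_w^+=\theta_w$ and $q_w^-=0$. In this network
\begin{equation}\label{eq:indep}
\Ex f_A(X(t))=\nu(f_A)\,e^{-t\theta(A)} .
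\end{equation}
The \emph{coordinates} of a network are the values of the intensities in the unrestricted class, and the exponentials of the entries of $\beta$ in the other two classes. The generator is a polynomial in the coordinates. In every class and on every graph, $\mathcal I(\theta)$ corresponds to a point with nonnegative coordinates. In the log-linear class this point has $e^{\beta_w^+}=\theta_w$, $e^{\beta_w^-}=0$ and all other coordinates equal to $1$.

\begin{lemma}\label{lem:generic}
Fix a class, a graph and $\nu$. Consider a matrix whose entries are polynomials in the coordinates and in $p$. If it has full column rank at one point with nonnegative coordinates, then it has full column rank outside the zero set of a nonzero polynomial.
\end{lemma}
\begin{proof}
The matrix $I-Q$ is invertible whenever the coordinates are nonnegative. Every minor is therefore a rational function without poles on this set, and one maximal minor is not identically zero.
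\end{proof}

\begin{lemma}\label{lem:sums}
Let $\theta_1,\dots,\theta_d$ be algebraically independent over $\mathbb Q$ and let $1\le D\le2^d/(128d^4)$. Suppose that real polynomials $L_1,\dots,L_d$ of degree less than $D$ satisfy
\[
\sum_{w\in A}L_w(\theta(A))=0\quad\text{for all }A\subseteq\V .
\]
Then all $L_w$ are zero.
\end{lemma}
\begin{proof}
The claim says that a matrix of integer polynomials in $\theta$ has full column rank, so it suffices to prove it for one real vector $\theta$. Let $h=\lceil\log_2(2d^2)\rceil$ and $j=d-2h-2$. Then $2^{j-1}>2^d/(128d^4)\ge D$. We use three groups of nodes:
\begin{itemize}
\item $j$ \emph{digit} nodes with weights $1,2,\dots,2^{j-1}$;
\item $h$ \emph{helper} nodes with independent weights, uniform on $\{0,\dots,2^j-1\}$;
\item $h+2$ \emph{large} nodes, each with weight $2^j$.
\end{itemize}
Let $z$ be an independent uniform integer in $[(h+1)2^j,(h+2)2^j)$. For each set $S$ of helpers write $z-\theta(S)=2^jo_S+R_S$ with $0\le R_S<2^j$, so that $1\le o_S\le h+1$. The set $S$, the binary digits of $R_S$ and any $o_S$ large nodes together form a set $A$ with $\theta(A)=z$.

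The variables $R_S$ are uniform and pairwise independent. Let $v_S\in\{\pm1\}^{1+h+j}$ consist of a constant $1$, the indicators of $S$ and the digits of $R_S$, coded as signs. Put $\Sigma=2^{-h}\sum_Sv_Sv_S^\top$. Its diagonal entries equal $1$. Each other entry is either zero or an average of $2^h$ pairwise independent symmetric signs. Hence $\Ex\|\Sigma-I\|_F^2\le d^22^{-h}\le1/2$, and $\Sigma$ is invertible with probability at least $1/2$. We fix the helper weights so that $\Sigma$ is invertible for at least $2^{j-1}$ values of $z$.

Take such a value $z$. We have $\sum_{w\in A}L_w(z)=0$ whenever $\theta(A)=z$. Exchanging large nodes shows that $L_w(z)$ has a common value $2^jc$ on them. So
\[
cz+\sum_{w\in A}\big(L_w(z)-c\,\theta_w\big)
\]
is a linear function of $v_S$ that vanishes for all $S$. Since $\Sigma$ is invertible, this function is zero. Thus $c=0$ and $L_w(z)=0$ for all $w$. Each $L_w$ has more than $D$ zeros and so vanishes.
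\end{proof}

\begin{lemma}\label{lem:residue}
Let $\nu(0)>0$. For each $w$ let $\mathcal C_w$ be a family of subsets of $\V-w$ of size at most $k$, and let $S$ be a set of states. Put $M=2\sum_w|\mathcal C_w|+|S|$ and suppose that
\[
1\le M^2\le2^{d-k}/(128d^4).
\]
Then the snapshot law $p$ of some network $\mathcal I(\theta)$ has the following property. If $r_w^\pm\in{\rm span}\{f_C:C\in\mathcal C_w\}$ for all $w$ and the vector $pQ_r$ is supported on $S$, then $r=0$.
\end{lemma}
\begin{proof}
Fix positive and algebraically independent $\theta_1,\dots,\theta_d$, and consider $\mathcal I(\theta/z)$ for $z>0$. By \eqref{eq:indep} we have $p(f_Y)=z\,s_Y(z)$, where
\[
s_Y(z)=\frac{\nu(f_Y)}{z+\theta(Y)},\qquad \nu(f_Y)\ge\nu(0)>0 .
\]
Write $r_w^-=\sum_Cb_{w,C}f_C$ and $r_w^++r_w^-=\sum_Ca_{w,C}f_C$. We use \eqref{eq:QfA} together with $x_wf_{A-w}=f_{A-w}-f_A$ and $f_Af_C=f_{A\cup C}$. The equation $pQ_r=z\mu$, with $\mu$ supported on $S$, becomes
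\begin{equation}\label{eq:system}
\sum_{w\in A}\sum_{C\in\mathcal C_w}\big[b_{w,C}\,s_{(A-w)\cup C}(z)-a_{w,C}\,s_{A\cup C}(z)\big]=\mu(f_A),\qquad A\subseteq\V .
\end{equation}
This is a homogeneous system in the $M$ unknowns $(a,b,\mu)$. It suffices to show that it has full column rank over the field $\mathbb R(z)$, since it then has full column rank for some $z>0$.

Suppose that it does not. Each row contains at most $M$ different denominators, and after clearing them its entries are polynomials of degree at most $M$. Cramer's rule gives a nonzero solution whose entries are polynomials in $z$ of degree less than $M^2$. The numbers $\theta(Y)$ are distinct. Taking the residue of \eqref{eq:system} at $z=-\theta(Y)$ therefore gives, for all $A$ and $Y$,
\begin{equation}\label{eq:residue}
\sum_{w\in A}\Big[\sum_{C:\,(A-w)\cup C=Y}b_{w,C}(-\theta(Y))-\sum_{C:\,A\cup C=Y}a_{w,C}(-\theta(Y))\Big]=0 .
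\end{equation}

Suppose first that $b_{w,C}\ne0$ for some $w$, and take $C$ maximal under inclusion for this $w$. For $B$ disjoint from $C+w$, apply \eqref{eq:residue} with $A=B+w$ and $Y=B\cup C$. Since $w\in A\setminus Y$, only the terms $b_{w,C'}$ with $C\subseteq C'\subseteq Y$ occur. By maximality, $b_{w,C}(-\theta(Y))=0$. This gives at least $2^{d-k-1}\ge M^2$ zeros, a contradiction. Hence $b=0$.

Next suppose that $a\ne0$, and take $C$ maximal among the sets with $a_{w,C}\ne0$ for some $w$. For $A$ disjoint from $C$, \eqref{eq:residue} with $Y=A\cup C$ gives
\[
\sum_{w\in A}a_{w,C}\big(-\theta(C)-\theta(A)\big)=0 ,
\]
where $a_{w,C}=0$ if $C\notin\mathcal C_w$. We apply Lemma~\ref{lem:sums} with $D=M^2$ to the set $\V\setminus C$, which has at least $d-k$ nodes. It shows that $a_{w,C}=0$ for all $w$, again a contradiction. So $a=0$, and then $\mu=0$ by \eqref{eq:system}.
\end{proof}

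The remaining lemmas are used for Theorems~\ref{thm:lp} and~\ref{thm:full}. The first part of the next one is the theorem of \citet{Gottlieb} on inclusion matrices.

\begin{lemma}\label{lem:incl}
Let real numbers $e_U$ be indexed by the $m$-subsets of a $d$-set, and suppose that $\sum_{U\subseteq D}e_U=0$ for every $j$-subset $D$. If $m\le j\le d-m$, then $e=0$. If $m=2$ and $2\le j\le d-1$, then $\sum_{U\ni v}e_U=0$ for every $v$.
\end{lemma}
\begin{proof}
Only the second claim with $j=d-1$ needs an argument. Summing over $D$ shows that $\sum_Ue_U=0$. Now subtract the equation in which $D$ is the complement of $v$.
\end{proof}

From now on $\nu=\delta_0$. We allow an additional function $r_0$ and study the equations
\begin{equation}\label{eq:kill}
p(Q_rf_A-r_0f_A)=0,\qquad |A|\le N .
\end{equation}
Fix $m<d$. Let $\U$ be a space of pairs $(r_0,r)$ defined by prescribing which monomials $x^C$ may occur in each component, with $|C|\le m$ in $r_0$ and $|C|\le m-1$ in $r_w^\pm$. Let $b=(b^0_C,b^+_{w,C},b^-_{w,C})$ be a vector indexed by these monomials, with all other entries zero. Put
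\[
\phi_C(s)=\prod_{u\in C}(1-e^{-\theta_us}),\qquad\psi_w(s)=e^{\theta_ws}-1 .
\]
For $|U|=m$ define
\begin{equation}\label{eq:eU}
e_U(s)=\sum_{C\subseteq U}(-1)^{m-|C|}\frac{\phi_C(s)}{\theta^C}\Big[(m-|C|)!\,b^0_C-\sum_{w\in U\setminus C}(m-|C|-1)!\,\frac{b^+_{w,C}+b^-_{w,C}\psi_w(s)}{\theta_w}\Big].
\end{equation}

\begin{lemma}\label{lem:slow}
Let $N\le d$. Suppose that $b=0$ is the only vector satisfying
\begin{itemize}
\item[(i)] $b^0_\emptyset=0$;
\item[(ii)] $e_U^{(J)}(0)=0$ for all $U$ and $0\le J<\min(N,d-m)$;
\item[(iii)] $\sum_{U\subseteq D}e_U^{(|D|-1)}(0)=0$ for all $D$ with $m\le|D|\le N$.
\end{itemize}
Then, for all small $\epsilon>0$, the equations \eqref{eq:kill} for $\mathcal I(\epsilon\theta)$ have only the zero solution in $\U$.
\end{lemma}
\begin{proof}
Parametrize $\U$ by letting the coefficients of $x^C$ in $r_0$, $r_w^+$ and $r_w^-$ be
\[
-(-\epsilon)^{|C|}b_C^0,\qquad-\epsilon(-\epsilon)^{|C|}b_{w,C}^+,\qquad\epsilon(-\epsilon)^{|C|}b_{w,C}^- .
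\]
Put $a_u=\epsilon\,\Ind(u\in A)$ and $\Lambda=\sum_u\theta_ua_u$. Given $\tau=t$, the nodes are independent. By \eqref{eq:QfA}, the left-hand side of \eqref{eq:kill} equals $F=\int_0^\infty e^{-t(1+\Lambda)}g_\epsilon(\epsilon t)\,dt$, where
\[
g_\epsilon(s)=\sum_C\phi_C(s)\prod_{u\in C}(a_u-\epsilon)\Big[b_C^0+\sum_{w\notin C}a_w\big(b_{w,C}^++b_{w,C}^-\psi_w(s)\big)\Big].
\]

We regard functions of $A$ as elements of the algebra with basis $\{a^D\}_{D\subseteq\V}$ and relations $a_u^2=\epsilon a_u$. Write $[\,\cdot\,]_i$ for the part of degree $i$. The coefficient of $a^D$ is a linear combination of the values at the sets $A\subseteq D$. The multiplication table extends continuously to $\epsilon=0$, where $\Lambda$ is nilpotent and $1+\Lambda$ is invertible. An exponential $e^{\mu s}$ in $g_\epsilon$ contributes the factor $(1+\Lambda-\epsilon\mu)^{-1}$ to $F$. Therefore, coefficientwise,
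\[
F=\sum_{j=0}^J\epsilon^j(1+\Lambda)^{-j-1}g_\epsilon^{(j)}(0)+O(\epsilon^{J+1}).
\]
The function $\phi_C$ vanishes to order $|C|$ at zero, so $g_\epsilon^{(j)}(0)$ has degree at most $\min(m,j+1)$. After multiplication by $(1+\Lambda)^J$, the terms with $j<J$ have degree at most $J$. It follows that, as $\epsilon\to0$,
\[
\epsilon^{-J}\big[(1+\Lambda)^JF\big]_{J+1}\longrightarrow[h_J]_{J+1},\qquad h_J=(1+\Lambda)^{-1}g_0^{(J)}(0),
\]
where $h_J$ is computed at $\epsilon=0$. Also $[F]_0\to b_\emptyset^0$. For $J<N$, the coefficients on the left are linear combinations of the equations \eqref{eq:kill}. Full column rank is an open condition. So it suffices to show that the limiting equations $b^0_\emptyset=0$ and $[h_J]_{J+1}=0$, $J<N$, imply (ii) and (iii).

At $\epsilon=0$ we have $\Lambda^i=i!\sum_{|D|=i}\theta^Da^D$. Expanding $(1+\Lambda)^{-1}$ gives
\[
[h_J]_m=\sum_{|U|=m}\theta^Ue_U^{(J)}(0)\,a^U,\qquad [h_J]_{i+1}=-\Lambda[h_J]_i\quad\text{for }i\ge\min(m,J+1).
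\]
If $J+1\le m$, then $[h_J]_{J+1}=0$ implies $[h_J]_m=0$, which is (ii). If $J+1\ge m$, then the coefficient of $a^D$ in $[h_J]_{J+1}$ is
\[
\pm(J+1-m)!\;\theta^D\sum_{U\subseteq D}e_U^{(J)}(0).
\]
This gives (iii), and Lemma~\ref{lem:incl} then gives the remaining cases of (ii).
\end{proof}

\begin{lemma}\label{lem:cases}
In each of the following cases there is a network $\mathcal I(\theta)$ for which \eqref{eq:kill} has only the zero solution.
\begin{itemize}
\item[(a)] $r_0=0$, all $r_w^\pm$ have degree at most $k$, $N=N_k$ and $d\ge N_k+k+1$.
\item[(b)] $r_0=0$, all $r_w^\pm$ are affine, $N=6$ and $d\ge7$.
\item[(c)] $r_0\in{\rm span}\{1,x_1x_2,x_2x_3,\dots,x_dx_1\}$, all $r_w^+$ are affine, all $r_w^-$ are zero, $N=4$ and $d\ge5$.
\end{itemize}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:slow}, with $m=k+1$ in (a) and $m=2$ otherwise. Let $b$ satisfy (i)--(iii). If $b^0=0$, then $e_U$ is a combination of exponentials with the exponents
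\begin{equation}\label{eq:exponents}
-\theta(C)\quad(C\subsetneq U),\qquad\theta_w-\theta(C)\quad(w\in U,\ C\subseteq U-w).
\end{equation}
There are $2^m-1+m2^{m-1}=N_{m-1}$ of them, and we shall choose $\theta$ so that they are distinct. The corresponding functions $\phi_C$ and $\phi_C\psi_w$ span the same space, so they are linearly independent. If all $e_U$ vanish identically, then \eqref{eq:eU} gives $b^-=0$ and $\sum_{w\in U\setminus C}b^+_{w,C}/\theta_w=0$ for all $U\supsetneq C$. Lemma~\ref{lem:incl}, applied to singletons in $\V\setminus C$, then gives $b^+=0$. It is thus enough to show that $b^0=0$ and $e_U\equiv0$ for all $U$.

\emph{Case (a).} Take $\theta$ linearly independent over $\mathbb Q$. By (ii), $e_U$ is a combination of $N_k$ exponentials that vanishes to order $N_k$ at zero. By the Vandermonde determinant, $e_U\equiv0$.

\emph{Case (b).} Take $\theta_v=(2+\sqrt3)^v$. For $U=\{v,w\}$ write $y=\theta_v$, $z=\theta_w$ and $b_v=b^-_{v,\emptyset}$. The exponents \eqref{eq:exponents} are the seven distinct roots of
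\[
P(\mu)=\mu(\mu^2-y^2)(\mu^2-z^2)\big(\mu^2-(y-z)^2\big).
\]
By (ii), $e_U$ vanishes to order five. Hence the coefficient of $e^{\mu s}$ in $e_U$ is $(\chi_U+\omega_U\mu)/P'(\mu)$, where $\omega_U=e_U^{(5)}(0)$ and $\chi_U$ is some number. By \eqref{eq:eU}, the coefficients at $\mu=y$ and $\mu=y-z$ sum to $-b_v/y$. We have
\[
P'(y)=2y^2z(y^2-z^2)(2y-z),\qquad P'(y-z)=2yz(y-z)^2(2y-z)(2z-y).
\]
With $Z=2(y-z)^2(y+z)(2y-z)(2z-y)$, this relation becomes
\begin{equation}\label{eq:seven1}
2(2y-z)\chi_U+3y(y-z)\omega_U=-Zyb_v .
\end{equation}
The same holds with $v$ and $w$ exchanged. Eliminating $\chi_U$ gives
\begin{equation}\label{eq:seven2}
3(y-z)(4yz-y^2-z^2)\,\omega_U=-Z\big[y(2z-y)b_v-z(2y-z)b_w\big].
\end{equation}

If $|v-w|=1$, then $y(2z-y)+z(2y-z)=4yz-y^2-z^2=0$, and \eqref{eq:seven2} gives $b_w=-b_v$. Hence $b_v=(-1)^vc$ for some $c$. If $|v-w|\ge2$, then $Z$ and $4yz-y^2-z^2$ are both negative. For $v$ and $w$ of equal parity we get
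\[
\omega_U=\frac{Z(y+z)}{3(4yz-y^2-z^2)}\,b_v ,
\]
a positive multiple of $b_v$.

By (iii) with $|D|=6$ and Lemma~\ref{lem:incl}, we have $\sum_{U\ni v}\omega_U=0$ for every $v$. Multiply this by $(-1)^v$ and sum over $v$. Pairs of different parity cancel, and what remains is a positive multiple of $c$. So $c=0$. By \eqref{eq:seven2}, $\omega$ is now supported on the edges of the path $1,2,\dots,d$. Its sum at every vertex is zero, so $\omega=0$. Finally \eqref{eq:seven1} gives $\chi=0$, and $e_U\equiv0$.

\emph{Case (c).} Take $\theta$ linearly independent over $\mathbb Q$, and define $y,z$ as above. Now $e_U$ is the sum of $b_U^0e^{-(y+z)s}/(yz)$ and a combination of $1$, $e^{-ys}$ and $e^{-zs}$. By (ii) it vanishes to order three. Applying $\partial_s(\partial_s+y)(\partial_s+z)$ at $s=0$ gives $e_U'''(0)=-(y+z)b_U^0$.

We use (iii) with $|D|=4$ and Lemma~\ref{lem:incl}. For $d\ge6$, all the numbers $e_U'''(0)$ vanish. For $d=5$, they are supported on an odd cycle and sum to zero at every vertex, so they vanish as well. Together with (i) this gives $b^0=0$. Then $e_U$ is a combination of three exponentials that vanishes to order three, so $e_U\equiv0$.
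\end{proof}

For a progressive network we write $q_w(x)=\theta_w\prod_u\xi_{wu}^{x_u}$ and call $(\xi_{wu})_w$ the \emph{column} $u$. Fix $u$ and let $W=\V-u$. For $x\subseteq W$ put $p^0(x)=p(x)$ and $p^1(x)=p(x+u)$. For $w\in W$ let $Q_w$ be the generator on $\{0,1\}^W$ of the jumps of $w$, with intensity $q_w$ evaluated at $x_u=0$. Equation \eqref{eq:res} splits into
\begin{equation}\label{eq:faces}
p^0\Big(1+q_u-\sum_{w\in W}Q_w\Big)=\delta_0,\qquad p^1\Big(I-\sum_{w\in W}\xi_{wu}Q_w\Big)=p^0q_u ,
\end{equation}
where functions act by multiplication. In particular, $p^0$ does not depend on the column $u$.

\begin{lemma}\label{lem:face}
Let $d$ and $G$ be as in Theorem~\ref{thm:full}(b), and fix $u$. Regard $p^0$ as a function of the coordinates on $G$ other than the column $u$. Its derivative is injective outside the zero set of a nonzero polynomial.
\end{lemma}
\begin{proof}
A tangent vector changes $q_u$ by a function $r_0$ and each $q_w$, $w\in W$, by a function $r_w$. Each change is the intensity times an affine function of the parents. By \eqref{eq:faces}, the tangent vector is in the kernel of the derivative if and only if
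\begin{equation}\label{eq:facekernel}
p^0(Q_r-r_0)=0 .
\end{equation}
For each $v\in W$, equation \eqref{eq:facekernel} has the solution
\begin{equation}\label{eq:gauge}
r_v=q_v,\qquad r_w=x_vq_w\ \ (w\ne v),\qquad r_0=x_v(1+q_u)-(1-x_v)q_v .
\end{equation}
Indeed, for this choice $(Q_r-r_0)f=(\sum_wQ_w-1-q_u)(x_vf)$, and $x_vf$ vanishes at the state $0$. These $d-1$ solutions are linearly independent, as their values at $x=0$ show. (They reflect the confounding, noted by \citealp{Schill24}, between an effect on the observation rate and an effect on all other nodes.)

Order $W$ cyclically. Consider the network with $q_u=\theta_u$ and $q_v=\theta_v(1+\zeta x_{v+1})$ for $v\in W$. Let $\U_\zeta$ be the space in which each $r_w/q_w$ is affine and $r_0$ is an affine function plus a combination of the products $x_vx_{v+1}$. It contains the solutions \eqref{eq:gauge}.

At $\zeta=0$, the vector $p^0$ is proportional to the snapshot law of $\mathcal I(\theta_W/(1+\theta_u))$, a network on $d-1\ge5$ nodes. By Lemma~\ref{lem:cases}(c) we can choose $\theta$ so that \eqref{eq:facekernel} has no nonzero solution in a subspace of $\U_0$ of codimension $d-1$. The solution space in $\U_\zeta$ therefore has dimension at most $d-1$ for all small $\zeta\ge0$. So it is spanned by \eqref{eq:gauge}.

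Take a combination of the solutions \eqref{eq:gauge} in which the index $v$ has a nonzero coefficient. If no node of $G$ is a parent of all the others, let $\zeta=0$. Then $r_0$ and all $r_w$ with $w\ne v$ depend on $x_v$, so the combination is not a tangent vector on $G$. If $G$ is the full graph, let $\zeta>0$ be small. Then $r_0$ contains the monomial $x_vx_{v+1}$, so again the combination is not a tangent vector. In both cases the derivative is injective at one point, and Lemma~\ref{lem:generic} applies.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exchanging the labels $0$ and $1$ at a node preserves both classes, so we may assume that $\nu(0)>0$. Fix a graph $G'$ with in-degrees at most $k$ and a set $S$ of at most $d\,2^{k+1}$ states. Let $\mathcal C_w$ consist of the subsets of the parent set of $w$ in $G$ and the subsets of its parent set in $G'$. Then $M\le6d\,2^k$, and by \eqref{eq:dk}
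\[
128d^4M^2\le2^{13}d^6\,4^k\le2^{d-k}.
\]
By Lemmas~\ref{lem:residue} and~\ref{lem:generic}, the snapshot law of almost every network on $G$ has the property stated in Lemma~\ref{lem:residue}. There are finitely many pairs $(G',S)$, so almost every network has it for all pairs at once.

Let $(Q',\nu')$ have the same snapshot law and put $r=q'-q$. By \eqref{eq:res} we have $pQ_r=\nu-\nu'$. Hence $r=0$, and then $\nu'=\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasso}]
We have $\ell_n(\hat\beta)\le\ell_n(\beta)+\lambda_n(|\beta|_1+1)$. Up to a term that does not depend on the parameter, $\ell_n$ is the Kullback--Leibler divergence of the empirical law of the data from its model law. At $\beta$ this divergence tends to zero almost surely, so it also does at $\hat\beta$. By Pinsker's inequality and the invertibility of the noise, the snapshot law $\hat p$ of $\hat\beta$ tends to $p$.

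Let $\hat Q$ be the generator given by $\hat\beta$. By \eqref{eq:res},
\[
\hat p\,(\hat Q-Q)=(\hat p-p)(I-Q)\longrightarrow0 .
\]
The difference of the intensities lies in one of the finitely many spaces used in the previous proof. The map $r\mapsto pQ_r$ is injective on each of them. So the maps $r\mapsto\hat pQ_r$ are bounded below on them, uniformly for large $n$. Hence $\hat Q\to Q$ and $\hat\beta\to\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Lemmas~\ref{lem:cases}(a) and~\ref{lem:generic} give $\sigma>0$. By \eqref{eq:QfA}, each nonzero entry of $\Gamma$ and each $\gamma_A+1$ is, up to sign, the expectation of a product of at most $N_k+k$ factors $x_u$ or $1-x_u$ in distinct variables. Its estimate is unbiased and is an average of independent terms bounded by $(1-2\alpha)^{-N_k-k}$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ all $K$ errors are at most $\eta$. On this event
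\[
\frac\sigma2|\hat q-q|_1\le|\hat\Gamma(\hat q-q)|_\infty\le2|\hat\Gamma q-\hat\gamma|_\infty\le2\eta(1+|q|_1),
\]
where the middle inequality uses \eqref{eq:lp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(a)]
By \eqref{eq:res}, the derivative of $p$ in a direction $r$ is $pQ_r(I-Q)^{-1}$. The tangent directions of the full model are those in which $r_w^\pm$ is $\exp(\sum_u\beta_w^\pm(u)x_u)$ times an affine function, with $r^-=0$ in the progressive class. At $\mathcal I(\theta)$ these are the affine functions. The first claim follows from Lemma~\ref{lem:generic} and Lemma~\ref{lem:cases}(b) or~(c).

For $d\le6$ we have $2d^2>2^d-1$, and for $2\le d\le4$ we have $d^2>2^d-1$. The second claim follows from the constant rank theorem, applied on the open set of full measure where the derivative has its maximal rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(b)]
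Suppose that the claim fails. Then for some graph $H$, with at most as many edges as $G$, a set of parameters on $G$ of positive measure have a different parameter on $H$ with the same snapshot law. This relation is semialgebraic in the coordinates $(\theta,\xi)$. We use three standard facts \citep{BCR}. A semialgebraic set of positive measure has nonempty interior. A semialgebraic relation has a semialgebraic selection. A semialgebraic map on an open set is smooth on a dense open subset.

We thus obtain a smooth map, without fixed points, that preserves $p$ and sends an open set of parameters on $G$ to parameters on $H$. We shrink its domain so that part (a) and Lemma~\ref{lem:face} apply at every point. The map is then an immersion. So $H$ and $G$ have the same number of edges, and the map has a local inverse $\beta\mapsto\beta'$. Here $\beta$ ranges over an open set $O$ of parameters on $H$, the parameter $\beta'$ is on $G$, and $\beta'\ne\beta$. Primes will denote the quantities given by $\beta'$. Put $\rho_{wu}=\xi'_{wu}/\xi_{wu}$.

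\emph{Step 1: varying one column.} Fix $\beta\in O$ and $u$. Vary only the column $u$ of $\beta$, and denote it by $\xi=(\xi_w)_{w\in W}$. This does not change $p^0$. By Lemma~\ref{lem:face}, for small variations only the column $u$ of $\beta'$ changes. We denote that column by $\xi'$. By \eqref{eq:faces},
\begin{equation}\label{eq:two}
p^1\Big(I-\sum_w\xi_wQ_w\Big)=p^0q_u,\qquad p^1\Big(I-\sum_w\xi'_wQ'_w\Big)=p^0q'_u ,
\end{equation}
where $p^0,q_u,q'_u,Q_w,Q'_w$ are fixed. Applying the second equation to the function $x_v$ gives
\begin{equation}\label{eq:cut}
\xi'_v=\frac{p^1(x_v)-p^0(q'_ux_v)}{p^1\big((1-x_v)q'_v\big)} .
\end{equation}
Now let the entries $\xi_w$, for the children $w$ of $u$ in $H$, range over $[0,\infty)$. On this orthant the first equation in \eqref{eq:two} defines $p^1$ as a rational function with values in $(0,1]$, and \eqref{eq:cut} defines $\xi'$ as a continuous rational function. Rational identities that hold on an open set hold on the whole orthant. This applies to the second equation in \eqref{eq:two}, and to the identity $\xi'_w=1$ when $u\to w$ is not an edge of $G$.

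\emph{Step 2: making one effect large.} Let $u\to w$ be an edge of $H$, and let $\xi_w\to\infty$ with the other entries fixed. At a state $x\subseteq W$, the first equation in \eqref{eq:two} reads
\[
\Big(1+\sum_{v\in W\setminus x}\xi_vq_v(x)\Big)p^1(x)=p^0(x)q_u(x)+\sum_{v\in x}\xi_vq_v(x-v)\,p^1(x-v).
\]
For $x\not\ni w$, induction on $|x|$ gives $p^1(x)\to0$ and $\xi_wq_w(x)p^1(x)\to p^0(x)q_u(x)$. The equation at $x=\{w\}$ shows that $p^1(\{w\})$ stays bounded away from zero. By \eqref{eq:cut}, all $\xi'_v$ with $v\ne w$ stay bounded. The second equation in \eqref{eq:two} now gives $\xi'_wq'_w(x)p^1(x)\to p^0(x)q'_u(x)$ for $x\not\ni w$. Therefore
\[
\frac{\xi'_w}{\xi_w}\longrightarrow\frac{q'_u(x)/q_u(x)}{q'_w(x)/q_w(x)}\qquad\text{for every }x\subseteq\V\setminus\{u,w\}.
\]
The limit is positive, so $u\to w$ is an edge of $G$. Hence $H\subseteq G$, and so $H=G$. The limit also does not depend on $x$, so $\rho_{uy}=\rho_{wy}$ for all $y\notin\{u,w\}$. Ignoring the directions of edges, we conclude that throughout $O$
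\begin{equation}\label{eq:const}
v\mapsto\rho_{vy}\ \text{ is constant on each connected component of }G-y .
\end{equation}

\emph{Step 3: for each $v$ there is at most one $y$ with $\rho_{vy}\ne1$.} Suppose that $\rho_{vu}\ne1$ and $\rho_{vy}\ne1$ for distinct $u,y$. Then $u$ and $y$ are parents of $v$. Let $B$, $B_u$ and $B_y$ be the components of $v$ in $G$, $G-u$ and $G-y$. We have $y\in B_u$ and $u\in B_y$. By \eqref{eq:const}, every node of $B_y$ is a child of $y$, and $\rho_{uy}\ne1$.

Every neighbour of $u$ other than $y$ lies in $B_y$. It is therefore a child of $y$, and so it lies in $B_u$. Thus $B_u$ contains all neighbours of $u$, which gives $B_u=B-u$. By \eqref{eq:const}, the children of $u$ are exactly the nodes of $B-u$, and there are at least two of them.

Vary the column $u$ as in Step 1. By \eqref{eq:const}, the restrictions of $\xi'$ and $\xi$ to $B-u$ are parallel on an open set, and hence on the whole orthant. Let $\xi_{B-u}\to0$ along different rays. By continuity, the value of $\xi'_{B-u}$ at the origin is parallel to every positive vector, so it is zero. At the origin only the generators with $w\notin B$ remain in \eqref{eq:two}, and they annihilate every function $f$ of $x_{B-u}$. Hence
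\[
p^0(q_uf)=p^1(f)=p^0(q'_uf)
\]
for all such $f$. The intensities $q_u$ and $q'_u$ are functions of $x_{B-u}$, and $p^0>0$. So $q'_u=q_u$, which contradicts $\rho_{uy}\ne1$.

\emph{Step 4: conclusion.} By Step 3, each ratio $q_v/q'_v$ depends on at most one binary variable, so it is affine. Thus $r=q-q'$ is a tangent direction of the full model at $\beta'$. By \eqref{eq:res} we have $pQ_r=0$. Since $\beta'$ is locally identifiable, $r=0$. This contradicts $\beta'\ne\beta$.
\end{proof}

\end{document}
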